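# The Cost of the Huber Threshold in Supervised and Semi-Supervised Kernel Regression: A Transition at Regularity 1/6

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the robustification parameter $\sigma$ limits regularized Huber regression in a reproducing kernel Hilbert space, with $N$ labeled points and any number of unlabeled points assigned the label zero. We assume a source condition of order $r<1/2$, effective dimension $O(\lambda^{-s})$ and a Bernstein moment condition. When $\sigma$ and the ridge parameter $\lambda\le1$ exceed explicit lower limits, the worst-case median squared $L^2$ error has exact order $\lambda^{2r}+\lambda^{-s}/N+\lambda^{3r-1/2}/\sigma$. For $r+s>1/2$, the least $\sigma$ that retains the minimax rate has order $N^{(1-2r)/(4r+2s)}$. A logarithmic $\sigma$ can give a polynomial worst-case rate if and only if $r>1/6$. For each $r<1/6$, we construct one noiseless distribution with labels in $\{0,1\}$ on which the Gaussian kernel estimator with fixed $\sigma\ge1$ is $L^2$-inconsistent for every choice of $\lambda$ and every amount of unlabeled data. Without unlabeled data, its error tends to infinity whenever $\lambda\to0$.

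**Keywords:** Huber loss; reproducing kernel Hilbert space; semi-supervised learning; lower bounds; inconsistency

**MSC:** 62G08; 62G35

## 1. Introduction

The Huber loss [1] protects a regression estimator by capping the influence of each residual at a level $\sigma$. Under skewed noise the cap creates a bias, so $\sigma$ must grow with the sample size [2,3]. For light tails, logarithmic growth removes this bias. With $\sigma$ fixed, kernel Huber regression is consistent for the minimizer of its own risk, both in risk [4] and in $L^1$ [5]. Rates in $L^2$ are known under further assumptions [6,7]. In particular, Kalogridis [7] treats targets outside the reproducing kernel Hilbert space (RKHS), provided that a power space rougher than the one containing the target embeds in $L^\infty$.

Least squares needs no such assumption to converge at a polynomial rate [8,9]. For rough targets, it attains the minimax order [10] when the sample is padded with zero-labeled inputs and the true labels are rescaled [11,12]. Wang, Wang, Peng, Li and Yin [13] carried this device over to the Huber loss, and theirs is the work closest to ours. They recover the minimax order, but only with $\sigma$ a large power of the sample size, even though their noise has light tails. We show that a power is necessary, and we find it.

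Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a compact subset of a Euclidean space. Write $\rho_{\mathcal X}$ for its marginal and $f^*(x)=\mathbb E(Y|X=x)$. We observe $N$ independent pairs $(x_i,y_i)$ from $\rho$ and $\tilde N\ge0$ further independent inputs $x_{N+1},\dots,x_n$ from $\rho_{\mathcal X}$. Put
$$n=N+\tilde N,\qquad m=n/N,\qquad y_i^*=my_i\ \ (i\le N),\qquad y_i^*=0\ \ (i>N).$$
Let $K$ be a Mercer kernel with $\sup_xK(x,x)=1$ and RKHS $\mathcal H_K$, so that $\|f\|_\infty\le\|f\|_K$. The algorithm of [13] is
$$\hat f=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\ell_\sigma\big(y_i^*-f(x_i)\big)+\lambda\|f\|_K^2\Big\},\tag{1}$$
where $\ell_\sigma(u)=u^2$ for $|u|\le\sigma$ and $\ell_\sigma(u)=2\sigma|u|-\sigma^2$ otherwise. The case $\tilde N=0$ is supervised Huber regression, and $\sigma=\infty$ is least squares.

Suppose $f^*$ has regularity $r<1/2$. In [13], the Huber loss adds a term of order at least $m^2\lambda^{-3}\sigma^{-2}$ to the bound on the squared error. We prove that the correct term is $\lambda^{3r-1/2}/\sigma$, and that it is present without any noise or contamination.

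Informally, the reason is as follows. Fitting $f^*$ at level $\lambda$ may require norm $\lambda^{r-1/2}$, and the fit may overshoot by that amount at a rare input. An input of mass $q$ pulls the fit back with force at most $q\sigma$. This loses to the penalty when $q\sigma$ is below $\lambda^{r+1/2}$. The correct labels there are then treated as outliers, at a cost of $q\lambda^{2r-1}\approx\lambda^{3r-1/2}/\sigma$. The exponent changes sign at $r=1/6$.

## 2. Assumptions and Main Results

We use the three assumptions of [13]. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_{\mathcal X}}$, let $K_x=K(x,\cdot)$, and let $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$. The regularity assumption is
$$f^*=L_K^rg^*,\qquad\|g^*\|_\rho\le B,\qquad0<r<\tfrac12.\tag{2}$$
The capacity assumption is that, for some $0<s\le1$,
$$\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le Q\lambda^{-s}\quad\text{for all }\lambda>0.\tag{3}$$
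The moment assumption is
$$\mathbb E(|Y|^k|X)\le\tfrac12k!\,t^2M^{k-2}\quad\text{for all integers }k\ge2.\tag{4}$$
It implies $|f^*|\le t$. Unless stated otherwise, $c$ and $C$ denote positive constants independent of $N,\tilde N,\lambda,\sigma$ and the confidence level.

### 2.1. The Worst-Case Error

We begin with an upper bound.

**Theorem 1.** *Assume (2)–(4), $n\ge3$, $0<\lambda\le1$ and $1\le\sigma\le\infty$. Suppose either that $\sigma\ge(8M+4t)\,m\log n$, or that $\tilde N=0$ and $Y=f^*(X)$. Put $\nu=\lambda+(\log n)/n$. Then, for $0<\delta<1$, with probability at least $1-\delta-16/n$,*
$$\|\hat f-f^*\|_\rho^2\le C\delta^{-3/2}\Big\{\frac{\lambda^{3r-1/2}}{\sigma}+\frac\nu\lambda\Big(\lambda^{2r}+\frac{\nu^{-s}}N\Big)\Big\},\tag{5}$$
*where $C$ depends only on $B,Q,t$.*

Let $\mathcal R=\mathcal R(N,\tilde N,\lambda,\sigma)$ be the supremum of the median of $\|\hat f-f^*\|_\rho^2$ over all $(\mathcal X,K,\rho)$ satisfying (2)–(4) with $B=Q=2$ and $t=M=1$. In statements about $\mathcal R$ we assume $N\ge400$. Define
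$$\lambda_0=\Big(\frac{400}N\Big)^{1/\max\{2r,s\}},\qquad V(\lambda)=\frac{\lambda^{-s}}N+\frac{\lambda^{2r-1}}n+\frac{n^{s-1}}{N\lambda}.$$

**Theorem 2.** *(i) For all $\lambda,\sigma>0$, we have $\mathcal R\ge e^{-4-12\sigma/m}$.*

*(ii) If $\sigma\ge m$ and $\lambda_0\le\mu\le1$, then*
$$\mathcal R\ge c\mu^{2r}\ \text{ for }\lambda\ge\mu,\qquad\mathcal R\ge\frac{c\mu^{3r-1/2}}\sigma\ \text{ for }\lambda=\mu,\qquad\mathcal R\ge cV(\mu)\ \text{ for }\lambda\le\mu.$$

For $\sigma\ge12m\log n$ and $\lambda_0\le\lambda\le1$, the two theorems match within a factor $C\log n$. If also $n\lambda\ge\log n$, they match up to constants:
$$\mathcal R\asymp\lambda^{2r}+\frac{\lambda^{-s}}N+\frac{\lambda^{3r-1/2}}\sigma.\tag{6}$$

This identifies the parameters that retain the minimax order $\lambda_*^{2r}$, where $\lambda_*=N^{-1/(2r+s)}$.

**Corollary 1.** *Let $\sigma$ and $\tilde N$ depend on $N$. If $\inf_\lambda\mathcal R=O(\lambda_*^{2r})$, then, for some $c>0$ and all large $N$,*
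$$\sigma\ge c\big(\lambda_*^{r-1/2}+m\log N\big)\quad\text{and}\quad n\ge c/\lambda_*.$$
*Conversely, that rate holds if $\sigma\ge\lambda_*^{r-1/2}+12m\log n$ and $n/\log n\ge1/\lambda_*$. When $r+s>1/2$, the least admissible order of $\sigma$, over all choices of $\tilde N$, is $N^{(1-2r)/(4r+2s)}$.*

**Remark 1.** Corollary 2 of [13] assumes $r+s\ge1/2$ and requires $\sigma\ge\lambda_*^{r-5/2}(\log N)^4$ even at its smallest permitted $\tilde N$. At fixed confidence and for $r+s>1/2$, this requirement can be lowered by the factor $\lambda_*^{-2}(\log N)^4$, and no further.

The next result describes the error for smaller thresholds.

**Corollary 2.** *(i) If $r\le1/6$ and $\sigma\ge1$, then $\mathcal R\ge c\,\sigma^{-4r/(1-2r)}$ for all $N$, $\tilde N$ and $\lambda$.*

*(ii) If $r>1/6$ and $12\log N\le\sigma=N^{o(1)}$, then $\inf_{\lambda,\tilde N}\mathcal R=N^{-\gamma+o(1)}$, where*
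$$\gamma=\frac{6r-1}{\max\{6r-1+2s,\ \ 2r+1,\ \ (6r+1)/(2-s)\}}.$$

Thus, for $r\le1/6$, the threshold caps the worst-case accuracy however many data of either kind are available.

### 2.2. Divergence on a Single Distribution

The examples behind Theorem 2 depend on the sample size and the tuning parameters. They leave open whether each fixed problem behaves better, or whether a data-dependent $\lambda$ helps. We settle both questions with the Gaussian kernel used in the experiment of [13].

**Theorem 3.** *Let $K(x,u)=e^{-(x-u)^2/2}$ on $[0,1]$ and $0<r<1/2$. There are a constant $\tau\in(0,1/2]$ and a distribution $\rho$ with $Y=f^*(X)\in\{0,1\}$, satisfying (2) for some $B$ and (3) for every $s$ with some $Q=Q(s)$, with the following property. For each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one as $N\to\infty$ uniformly in $\tilde N$, these bounds hold simultaneously for all $\lambda>0$ and $1\le\sigma\le\infty$.*

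*(i) If $\sigma<\tau m$, then $\|\hat f-f^*\|_\rho^2\ge c$.*

*(ii) If $\sigma\ge\tau m$ and $n\le N^{1/(2r)}$, and $\mu$ is the point of $[N^{-1/(2r)},1]$ nearest to $\lambda$, then*
$$\|\hat f-f^*\|_\rho^2\ge c\mu^\varepsilon\Big(\mu^{2r}+\frac{\mu^{3r-1/2}}\sigma+\frac{\mu^{2r-1}}n\Big).\tag{7}$$

**Corollary 3.** *Take this kernel and distribution, fix $1\le\sigma<\infty$, and let $\tilde N$ be any function of $N$.*

*(i) If $r<1/6$, then $\inf_{\lambda>0}\|\hat f-f^*\|_\rho$ exceeds a positive constant with probability tending to one. If moreover $\tilde N=0$ and $\lambda\to0$ in probability, then $\|\hat f-f^*\|_\rho\to\infty$ in probability.*

*(ii) If $r>1/6$ and $\varepsilon>0$, then $\inf_{\lambda>0}\|\hat f-f^*\|_\rho^2\ge N^{-\frac{6r-1}{2r+1}-\varepsilon}$ with probability tending to one. The choice $\tilde N=0$, $\lambda=N^{-2/(2r+1)}$ gives squared error at most $N^{-\frac{6r-1}{2r+1}+\varepsilon}$ with probability tending to one.*

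**Remark 2.** On the same distribution, supervised least squares with $\lambda=1/N$ has squared error $O_{\mathbb P}(N^{-2r}\log N)$, by (5) with $s=1-2r$. So the failure is caused by the Huber loss, although that loss is quadratic on the whole range of the labels. By [5], the supervised Huber estimator converges in $L^1$ when $\lambda\to0$ and $N\lambda^2\to\infty$. Corollary 3 shows that this conclusion cannot be strengthened to $L^2$, even for bounded noiseless labels.

## 3. Proofs

### 3.1. Useful Estimates

Put $\psi(u)=\max\{-\sigma,\min\{u,\sigma\}\}$, so that $\ell_\sigma'=2\psi$. The function $\psi$ is odd, nondecreasing and 1-Lipschitz. Differentiating (1) gives
$$\lambda\hat f=\sum_xF_xK_x,\qquad F_x=\frac1n\sum_{i:\,x_i=x}\psi\big(y_i^*-\hat f(x)\big).\tag{8}$$

Let $f_\lambda$ attain the minimum in
$$\mathcal D(\lambda)=\min_{g\in\mathcal H_K}\{\|g-f^*\|_\rho^2+\lambda\|g\|_K^2\}=\lambda\langle(L_K+\lambda I)^{-1}f^*,f^*\rangle_\rho.$$
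By the spectral theorem, (2) implies $\mathcal D(\lambda)\le B^2\lambda^{2r}$. Also,
$$\int_0^\infty\lambda^{-2r-1}\mathcal D(\lambda)\,d\lambda=\frac\pi{\sin2\pi r}\|L_K^{-r}f^*\|_\rho^2,\tag{9}$$
so finiteness of the integral implies (2) for some $B$.

Write $\|f\|_n^2=\frac1n\sum_if(x_i)^2$ and $L_n=\frac1n\sum_i\langle\cdot,K_{x_i}\rangle_KK_{x_i}$. We use two published facts.

* There is an absolute constant $C_0\ge1$ such that, with probability at least $1-1/n$, the following holds on $\mathcal H_K$ [14]:
$$L_K\preceq2L_n+C_0\frac{\log n}nI.\tag{10}$$
* The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement [15, Theorem 4].

Define the noise of the padded labels, its least squares fit, and the residuals of that fit by
$$\eta_i=y_i^*-f^*(x_i),\qquad\xi=(L_n+\lambda I)^{-1}\frac1n\sum_i\eta_iK_{x_i},\qquad\zeta_i=\eta_i-\xi(x_i).$$

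**Lemma 1.** *Assume (3) and (4). If $\sigma\ge(8M+4t)m\log n$, then $\max_i|\zeta_i|\le\sigma/2$ with probability at least $1-15/n$. Moreover, if $\Omega$ is the event (10) and $\nu=\lambda+(\log n)/n$, then*
$$\mathbb E\big(\|\xi\|_\rho^2\mathbf 1_\Omega\big)\le\frac{2C_0Qt^2\nu^{1-s}}{N\lambda}.$$

**Proof.** The claims are invariant under permutations of the data. We may therefore draw $n$ pairs from $\rho$ and keep the labels on a uniformly random set $S$ of $N$ indices. Condition on $x_1,\dots,x_n$. For $a\in\mathbb R^n$ with $|a|\le1$,
$$\frac{\langle a,\eta\rangle}m=\sum_{i\in S}a_i\big(y_i-f^*(x_i)\big)+\Big(\sum_{i\in S}a_if^*(x_i)-\frac Nn\sum_{i=1}^na_if^*(x_i)\Big).$$
The first term is centered given $S$, and the second is a centered function of $S$. Comparing the second with sampling with replacement gives
$$\mathbb E\langle a,\eta\rangle^2\le m\sum_ia_i^2\,\mathbb E(y_i^2|x_i)\le mt^2|a|^2.\tag{11}$$

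Let $\theta=1/(2M+t)$. Given $S$, expanding the exponential and using (4) bounds the moment generating function of the first term at $\theta$ by $e^{\theta^2t^2}$. For the second term, the same comparison and $e^u\le1+u+u^2$ for $|u|\le1$ give the bound $e^{\theta^2t^2N/n}$. Hence $\mathbb Ee^{\theta\langle a,\eta\rangle/m}\le e^2$.

If $G$ is the Gram matrix, then $\zeta=n\lambda(G+n\lambda I)^{-1}\eta$, and each row of this matrix has norm at most one. Markov's inequality and a union bound give
$$\mathbb P(\max_i|\zeta_i|>\sigma/2)\le2e^2ne^{-\theta\sigma/(2m)}\le15/n.$$

Applying (11) to each coordinate of $L_K^{1/2}\xi$ yields
$$\mathbb E\|\xi\|_\rho^2\le\frac{t^2}N\operatorname{Tr}\big(L_K(L_n+\lambda I)^{-2}L_n\big)\le\frac{t^2}N\operatorname{Tr}\big(L_K(L_n+\lambda I)^{-1}\big).$$
On $\Omega$ we have $L_K+\nu I\preceq(2C_0\nu/\lambda)(L_n+\lambda I)$. The last trace is then at most $2C_0\nu\mathcal N(\nu)/\lambda$, and (3) finishes the proof. □

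For the Gaussian kernel of Theorem 3, $\mathcal H_K$ consists of the functions $f(x)=e^{-x^2/2}\phi(x)$, with $\phi$ entire, for which
$$\|f\|_K^2=\sum_{j\ge0}\phi^{(j)}(0)^2/j!\tag{12}$$
is finite [16]. Since $\|K_x-K_u\|_K\le|x-u|$, each such $f$ is $\|f\|_K$-Lipschitz.

The next lemma shows that a sum of $d$ Gaussians with large norm must be large at one of any $d$ separated points. The centers may be arbitrarily close to each other. The proof is a quantitative form of de la Vallée Poussin's argument on zeros of solutions of linear differential equations [17].

**Lemma 2.** *Let $a_1,\dots,a_d\ge0$ have sum at most $1/2$, and let $f$ lie in the span of the Gaussian sections $K_{a_j}$. If $u_1,\dots,u_d\in[0,1]$ have mutual distances at least $\Delta\in(0,1]$, then*
$$\|f\|_K\le9d\cdot d!\,\Delta^{-d}\max_i|f(u_i)|.$$

**Proof.** The function $\phi(x)=e^{x^2/2}f(x)$ solves $\prod_j(\frac d{dx}-a_j)\phi=0$. Put $W_j=\max_{[0,1]}|\phi^{(j)}|$ and $W=\max_{j<d}W_j$. Since $\prod_j(1+a_j)-1\le\sqrt e-1<2/3$, the equation and its derivatives give
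$$W_{l+d}\le\tfrac23\max_{l\le j<l+d}W_j\qquad(l\ge0).$$
Thus $W_d\le\frac23W$, and $W_j\le W$ for all $j$.

Let $b=d!\,\Delta^{-d}\max_i|\phi(u_i)|$. For each $j<d$, the mean value theorem for divided differences gives a point where $|\phi^{(j)}|\le b$. Hence $W_j\le b+W_{j+1}$. It follows that $W\le db+\frac23W$, that is, $W\le3db$. Finally, (12) gives $\|f\|_K\le\sqrt e\,W$, and $|\phi(u_i)|\le\sqrt e\,|f(u_i)|$. □

### 3.2. Error Decomposition

The analysis in [13] treats the whole Huber fit as a perturbation of least squares. We subtract only the least squares fit to the noise. What remains satisfies a noiseless variational inequality, even when some residuals lie in the linear part of the loss.

**Proposition 1.** *If $\max_i|\zeta_i|\le\sigma/2$, then $w=\hat f-\xi$ satisfies, for every $g\in\mathcal H_K$,*
$$\frac1n\sum_i\ell_{\sigma/2}\big(f^*(x_i)-w(x_i)\big)+\lambda\|w\|_K^2\le\|g-f^*\|_n^2+\lambda\|g\|_K^2.$$

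**Proof.** Put $b_i(u)=\ell_\sigma(\zeta_i+u)-\zeta_i^2-2\zeta_iu$. Then $b_i(0)=b_i'(0)=0$, and $b_i''(u)=2\cdot\mathbf 1\{|\zeta_i+u|<\sigma\}$ almost everywhere. Integrating twice gives
$$\ell_{\sigma/2}(u)\le b_i(u)\le u^2.$$
By definition, $\lambda\xi=\frac1n\sum_i\zeta_iK_{x_i}$, so $2\lambda\langle\xi,g\rangle_K=\frac2n\sum_i\zeta_ig(x_i)$. The objective (1) at $\xi+g$ therefore equals
$$\frac1n\sum_ib_i\big(f^*(x_i)-g(x_i)\big)+\lambda\|g\|_K^2$$
plus a term independent of $g$. This expression is minimized at $g=w$, and the bounds on $b_i$ give the claim. □

### 3.3. Deriving Main Results

**Proof of Theorem 1.** Under the first alternative, Lemma 1 supplies the hypothesis of Proposition 1. Under the second, that hypothesis holds because $\eta=0$.

The variable $Z=\|f_\lambda-f^*\|_n^2+\lambda\|f_\lambda\|_K^2$ has mean $\mathcal D(\lambda)$. With probability at least $1-\delta-16/n$, we thus have Proposition 1, (10), and
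$$Z\le Z_0:=\frac{2B^2\lambda^{2r}}\delta,\qquad\|\xi\|_\rho^2\le\frac{C\nu^{1-s}}{\delta N\lambda}.$$

Take $g=f_\lambda$ in Proposition 1. Then $\|w\|_K$ and $\|f_\lambda\|_K$ are at most $\sqrt{Z_0/\lambda}$. Since $u^2\le(1+2|u|/\sigma)\ell_{\sigma/2}(u)$,
$$\|w-f^*\|_n^2\le Z_0\Big(1+\frac{2t+2\sqrt{Z_0/\lambda}}\sigma\Big).$$
By (10),
$$\|w-f_\lambda\|_\rho^2\le4\|w-f^*\|_n^2+4Z_0+\frac{4C_0Z_0\log n}{n\lambda}.$$
Now (5) follows from $\hat f-f^*=\xi+(w-f_\lambda)+(f_\lambda-f^*)$. □

In the remaining proofs, $N_x$ and $n_x$ count the occurrences of an atom $x$ among the labeled inputs and among all inputs, respectively.

**Proof of Theorem 2.** (i) We use a skewed two-point law, the familiar source of Huber bias [2,3]. Let $\mathcal X$ be one point and $K=1$. We may assume $\sigma<\infty$. Put $b=2+6\sigma/m$ and $p=e^{-b}/2$. Let $Y=b$ with probability $p$, and $Y=0$ otherwise. Then (2)–(4) hold, and $f^*=pb$.

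With probability at least $3/4$, the number $k$ of nonzero labels is at most $4pN<n/3$. If $\hat f>0$, then (8) gives
$$\psi(\hat f)\le\frac{k\sigma}{n-k}\le\frac{6p\sigma}m<\sigma.$$
In either case $\hat f\le6p\sigma/m=f^*-e^{-b}$, which proves (i).

(ii) We use the linear kernel on a Euclidean unit ball and write $\hat f=\langle\theta,\cdot\rangle$. Unassigned mass is placed at the origin. For an atom $v$ of mass $p$, Chebyshev's inequality shows that
$$p/2\le N_v/N\le3p/2,\qquad n_v/n\le2p\tag{13}$$
fails with probability at most $5/(Np)$. Our labels will satisfy $|Y|\le1$, so (4) holds and $\psi(y_i^*)=y_i^*$. Let $S_v$ be the sum of the original labels observed at $v$. Since $\psi$ is 1-Lipschitz, (13) implies
$$|F_v-S_v/N|\le2p|\hat f(v)|.\tag{14}$$

*A noiseless example.* Put $p=\mu^{2r}/4$ and $h=\mu^{1/2-r}$, so that $ph^2=\mu/4$ and $Np\ge100$. In $\mathbb R^2$, give $v=(h,0)$ mass $p$ and $z=(\frac12,\frac12)$ mass $q\le1/10$. Let $Y=1$ at $v$ and $Y=0$ elsewhere.

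Then $f^*=\langle(1/h,-1/h),\cdot\rangle$ on the support. Hölder's inequality in the eigenbasis gives
$$\|L_K^{-r}f^*\|_\rho^2\le p^{1-2r}(2/h^2)^{2r}\le2.$$
Also $\mathcal N(u)\le\min\{2,1/u\}\le2u^{-s}$. So (2) and (3) hold.

First let $\lambda\ge\mu$ and $q=0$. On (13), either $\hat f(v)<0$ or
$$\hat f(v)=\frac{h^2F_v}\lambda\le\frac{h^2N_v}{\lambda N}\le\frac38.$$
The squared error is at least $p/4$, which is the first bound.

Now let $\lambda\le\mu$ and $q=\max\{\lambda/(240\sigma h),\,1/(10n)\}$. With probability at least $0.85$, both (13) and $n_z<10nq$ hold. By (8),
$$\lambda\theta_2=F_z/2,\qquad\lambda(\theta_1-\theta_2)=hF_v.$$
If $q=1/(10n)$, then $n_z=0$ and $\theta_2=0$. Otherwise, $|F_z|\le\sigma n_z/n$ gives $|\theta_2|\le1/(48h)$. By (14),
$$\frac\mu{8h}=\frac{hp}2\le\lambda|\theta_1-\theta_2|+2ph^2|\theta_1|\le\frac{3\mu}2(|\theta_1|+|\theta_2|).$$
Hence $|\hat f(z)|\ge(|\theta_1|-|\theta_2|)/2\ge1/(48h)$, and
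$$\mathcal R\ge\frac q{(48h)^2}\ge c\Big(\frac{\lambda\mu^{3r-3/2}}\sigma+\frac{\mu^{2r-1}}n\Big).$$
This gives the second bound and the middle term of $V(\mu)$.

*A pure noise example.* Let $\lambda\le\mu$, and put
$$\omega=\max\{\mu,1/n\},\qquad J=\lfloor\omega^{-s}\rfloor,\qquad p=\frac1{2J},\qquad h=\sqrt{J\mu}\le1.$$
In $\mathbb R^J$, give each $v_j=h\mathbf e_j$ mass $p$ and each $z_j=-\mathbf e_j$ mass $1/(10n)$. Let $Y$ be an independent fair sign, so that $f^*=0$. The $J$ nonzero eigenvalues of $L_K$ all equal $\mu/2+1/(10n)\in[\omega/10,\omega]$. Thus $\mathcal N(u)\le J(\omega/u)^s\le u^{-s}$.

Call $j$ good if (13) holds at $v_j$, $n_{z_j}=0$, and $|S_{v_j}|\ge\sqrt{N_{v_j}}/10$. We have $Np\ge200$, so (13) implies $N_{v_j}\ge100$. A sum of $k$ fair signs takes each value with probability at most $k^{-1/2}$. Hence $j$ fails to be good with probability at most $0.025+0.1+0.2$. By Markov's inequality, at least $J/4$ indices are good with probability greater than $1/2$.

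For good $j$, we have $\lambda\theta_j=hF_{v_j}$, and (14) gives $h|S_{v_j}|/N\le2\mu|\theta_j|$. Thus $\theta_j^2\ge1/(1600N\mu)$, and $\mathcal R\ge c\,\omega^{1-s}/(N\mu)$. This gives the other two terms of $V(\mu)$. □

**Proof of Corollary 1.** Suppose $\mathcal R=O(\lambda_*^{2r})$ along some sequence $\lambda$. Theorem 2(i) forces $\sigma\ge cm\log N$, so part (ii) applies for large $N$. Note that $\lambda_0=o(\lambda_*)$. The first bound in (ii) gives $\lambda\le C\lambda_*$. The third, at $\mu=\max\{\lambda,\lambda_0\}$, gives $\lambda\ge c\lambda_*$. The terms $\lambda^{3r-1/2}/\sigma$ and $\lambda^{2r-1}/n$ then give the remaining necessary conditions.

Sufficiency is (6) at $\lambda=\lambda_*$. If $r+s>1/2$, take $n=\max\{N,\lceil2\lambda_*^{-1}\log(1/\lambda_*)\rceil\}$. Then $n/\log n\ge1/\lambda_*$ for large $N$, and
$$m\log n\le C(1+\lambda_*^{2r+s-1})\log^2N=o(\lambda_*^{r-1/2}).\qquad\square$$

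**Proof of Corollary 2.** By Theorem 2, $\mathcal R\ge c$ if $\sigma<m$ or $\lambda>1$. For the lower bounds we may therefore assume $\sigma\ge m$ and $\lambda\le1$.

(i) Let $\mu=\max\{\lambda,\lambda_0\}$. If $\lambda<\lambda_0$ and $s\ge2r$, then $V(\mu)\ge1/400$ and we are done. If $\lambda<\lambda_0$ and $s<2r$, then
$$400V(\mu)\ge\mu^{2r}+\mu^{4r-1}/\sigma\ge\mu^{2r}+\mu^{3r-1/2}/\sigma.$$
So in this case, and also when $\lambda\ge\lambda_0$, we have $\mathcal R\ge c(\mu^{2r}+\mu^{3r-1/2}/\sigma)$. The first term increases in $\mu$ and the second is nonincreasing. Both equal $\sigma^{-4r/(1-2r)}$ at $\mu=\sigma^{-2/(1-2r)}$.

(ii) Put $\mu=N^{-\beta}$, where
$$\beta=\frac{2\gamma}{6r-1}=\min\Big\{\frac1{3r-1/2+s},\ \frac1{r+1/2},\ \frac{2-s}{3r+1/2}\Big\}<\frac1{\max\{2r,s\}}.$$
Then $\mu\ge\lambda_0$ for large $N$, and $\mu^{3r-1/2}=N^{-\gamma}$. For $n=N$, the largest term of $V(\mu)$ also equals $N^{-\gamma}$. For general $n$, it follows that $V(\mu)\ge N^{-\gamma}/m$. Theorem 2 now gives $\mathcal R\ge cN^{-\gamma}/\sigma$, both for $\lambda\le\mu$ and for $\lambda\ge\mu$. Theorem 1 with $\tilde N=0$ and $\lambda=\mu$ gives $\mathcal R\le CN^{-\gamma}\log N$. □

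**Proof of Theorem 3.** The distribution contains close pairs with different labels, which force $\hat f$ to have a large norm. By (8), very light atoms contribute little to $\hat f$. Lemma 2 then locates a large value of $\hat f$ at an atom labeled zero.

*Step 1: Construction.* For $i\ge i_0$, put
$$z_i=i^{-2},\qquad h_i=e^{-(1/2-r)i^4+i^3},\qquad v_i=z_i+h_i.$$
Give $z_i$ label $0$ and mass $q_i=\kappa e^{-i^2}$. Give $v_i$ label $1$ and mass $p_i=\kappa e^{-2ri^4-i^3}$. Here $\kappa$ normalizes the total mass. Choose $i_0\ge7$ so that, for $i\ge i_0$, the sequence $h_i$ decreases, $h_i\le i^{-3}/2$, and $p_i\le q_i$.

Write $\rho_x$ and $i(x)$ for the mass and index of an atom $x$. An atom of index $i$ is at distance at least $i^{-3}/2$ from all atoms of other indices. The sum of all atom locations is at most $3\sum_{i\ge7}i^{-2}\le1/2$. Condition (3) holds for every $s$, because
$$\mathcal N(\lambda)=\sum_x\rho_x\langle K_x,(L_K+\lambda I)^{-1}K_x\rangle_K\le\sum_x\min\{1,\rho_x/\lambda\}\le\lambda^{-s}\sum_x\rho_x^s.$$

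*Step 2: The source condition.* For $k\ge i_0$, let $\mathcal S_k$ be the set of atoms of index at most $2k^2$. Then
$$\sum_{x\notin\mathcal S_k}i(x)^2\rho_x\le Ce^{-4k^4}.\tag{15}$$
For an atom $x$ of index at most $k$, define
$$g_{x,k}(u)=e^{(x^2-u^2)/2}\prod_{a\in\mathcal S_k\setminus\{x\}}\frac{u-a}{x-a}.$$
It equals one at $x$ and vanishes on the rest of $\mathcal S_k$. The numerator polynomial has degree $d\le4k^2$, and its coefficients have absolute sum at most $2^d$. By (12),
$$\|g_{x,k}\|_K\le\sqrt{e\,d!}\,(4k^3)^d/h_k\le A_k:=e^{Ck^2\log k}/h_k.$$

Use $\sum_{j\le k}g_{v_j,k}$ as a competitor in $\mathcal D(\lambda)$. For $e^{-(k+1)^4}\le\lambda\le e^{-k^4}$, this gives
$$\mathcal D(\lambda)\le\sum_{j>k}p_j+Ce^{-4k^4}(1+kA_k)^2+\lambda k^2A_k^2\le C\lambda^{2r}e^{-k^3}.$$
Here we used $e^{-4k^4}\le\lambda$ and $\lambda^{1-2r}h_k^{-2}\le e^{-2k^3}$. Since $\sum_kk^3e^{-k^3}<\infty$ and $\mathcal D\le1$, the integral (9) is finite. This proves (2).

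*Step 3: The sampling event.* Consider the event that every atom $x$ satisfies
$$N_x/N,\ n_x/n\le i(x)^2\rho_x,\tag{16}$$
$$N_x/N,\ n_x/n\in[\rho_x/2,\,3\rho_x/2]\quad\text{if }N\rho_x\ge i(x)^2.\tag{17}$$
By the Markov and Chebyshev inequalities, the failure probability at $x$ is at most $10/i(x)^2$. For fixed $x$, it tends to zero uniformly in $\tilde N$. By dominated convergence, the event has probability tending to one.

The rest of the proof is deterministic on this event, with $N$ large. Put $U=\|\hat f\|_K$. By (16),
$$|F_x|\le i(x)^2\rho_x\min\{\sigma,1+U\}.\tag{18}$$

*Step 4: Proof of (i).* Let $v=v_{i_0}$ and $1\le\sigma<\tau m$. Suppose the squared error is less than $\rho_v/4$. Then $\hat f(v)\ge1/2$ and $\|\hat f\|_\rho\le2$. Pair (8) with $\hat f$. Every unlabeled point contributes a nonpositive term, so
$$0\le\lambda U^2\le\frac\sigma m\sum_x\frac{N_x}N|\hat f(x)|-\frac{n_v-N_v}{4n}.$$
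By (16) and the Cauchy–Schwarz inequality, the sum is at most $C_1=2(\sum_xi(x)^4\rho_x)^{1/2}$. By (17) and $1/m<\tau$, we have $(n_v-N_v)/n\ge\rho_v/2-\tau$. Thus $\rho_v/2\le(1+4C_1)\tau$. Fixing $\tau$ small enough makes this impossible, which proves (i).

*Step 5: Reduction to small $\mu$.* Assume the hypotheses of (ii), and let $\mu_1>0$ be a small constant. If $\mu\ge\mu_1$, then $\lambda\ge\mu_1$ for large $N$. Pairing (8) with $\hat f$ and using the monotonicity of $\psi$ gives
$$\lambda U^2\le\frac1n\sum_i\psi(y_i^*)\hat f(x_i)\le U.$$
So $\hat f$ is $\mu_1^{-1}$-Lipschitz. For a fixed $k$ with $h_k\le\mu_1/2$, it errs by at least $1/4$ at $z_k$ or at $v_k$. This proves (7) in that case.

We may therefore assume that $T=\log(1/\mu)$ exceeds any given constant depending on $r$ and $\varepsilon$. In particular $\lambda\le\mu$. We may also assume $\varepsilon<1/2-r$.

*Step 6: The norm is large.* Let $k=\lfloor((1-\varepsilon)T)^{1/4}\rfloor$. Then $\lambda\le e^{-k^4}$. Since $N\ge\mu^{-2r}$,
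$$Nq_k\ge Np_k\ge\kappa e^{2r\varepsilon T-k^3}\ge k^2.$$
Thus (17) applies at $z_k$ and $v_k$.

Suppose $U<\tau/(32h_k)$. For $x\in\{z_k,v_k\}$, pair (8) with $g_{x,k}$. By (15) and (18),
$$|F_x|\le A_k\big(\lambda U+Ce^{-4k^4}(1+U)\big)\le e^{-2rk^4-2k^3+O(k^2\log k)}=o(p_k).\tag{19}$$
On the other hand, $|F_{z_k}|\ge\frac12q_k|\psi(\hat f(z_k))|$. As $\sigma\ge1$, this forces $|\hat f(z_k)|\le\tau/32$ for large $T$. The Lipschitz bound then gives $|\hat f(v_k)|\le\tau/16$. Since $\psi(m)\ge\tau m$,
$$F_{v_k}\ge\frac{N_{v_k}}n\psi(m)-\frac{n_{v_k}}n|\hat f(v_k)|\ge\Big(\frac12-\frac3{32}\Big)\tau p_k.$$
This contradicts (19). Hence, for large $T$,
$$U\ge\frac\tau{32h_k}\ge U_0:=\mu^{r-1/2+\varepsilon}\ge1.$$

*Step 7: The light atoms are negligible.* Put $\omega=\max\{\lambda,\ \lambda U_0/\sigma,\ 1/n\}$. Each of the three entries is at most $\mu^{2r}$. Also $\omega\ge\mu$, because either $\lambda=\mu$ or $\mu=N^{-1/(2r)}\le1/n$. Define
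$$l=\Big\lceil\sqrt{(1+\varepsilon)\log(1/\omega)}\Big\rceil\asymp\sqrt T,\qquad l'=\big\lceil(l^2/(2r))^{1/4}\big\rceil,$$
and let $\mathcal S=\{z_i:i\le l\}\cup\{v_i:i\le l'\}$. Then
$$\sum_{x\notin\mathcal S}i(x)^2\rho_x\le Ce^{-l^2}\le C\omega^{1+\varepsilon}.$$

Split $\hat f=f_1+f_2$, with $f_2=\lambda^{-1}\sum_{x\notin\mathcal S}F_xK_x$. There are three cases.

* If $\omega=\lambda$, then (18) gives $\|f_2\|_K\le C\omega^\varepsilon(1+U)$.
* If $\omega=\lambda U_0/\sigma$, then (18) gives $\|f_2\|_K\le C\omega^\varepsilon U_0$.
* If $\omega=1/n$, then by (16) at most $C\omega^\varepsilon<1$ sample points lie outside $\mathcal S$, so $f_2=0$.

In every case,
$$\|f_2\|_K\le C\omega^\varepsilon U\le Ce^{-2r\varepsilon T}U.\tag{20}$$

*Step 8: A large value.* The function $f_1$ is a combination of $d=|\mathcal S|\le l+l'$ Gaussians, and $\|f_1\|_K\ge U/2$. Apply Lemma 2 at the points $z_{i_0},\dots,z_{i_0+d-1}$, with $\Delta=(i_0+d)^{-3}$. One of them, say $z$, has $|f_1(z)|\ge e^{-O(\sqrt T\log T)}U$. By (20), a bound of the same form holds for $|\hat f(z)|$.

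This atom has $f^*(z)=0$ and
$$\rho_z\ge\kappa e^{-(i_0+l+l')^2}\ge\omega^{1+\varepsilon}e^{-O(T^{3/4})}.$$
Consequently, for large $T$,
$$\|\hat f-f^*\|_\rho^2\ge\omega^{1+\varepsilon}e^{-O(T^{3/4})}U_0^2\ge\omega\,\mu^{2r-1+4\varepsilon}.$$

We already know that $\omega\ge\max\{\mu,1/n\}$. If $\lambda=\mu$, then $\omega\ge\mu^{r+1/2+\varepsilon}/\sigma$. If $\lambda<\mu$, then $\mu^{r+1/2}/\sigma\le1/(N\sigma)\le1/(\tau n)\le\omega/\tau$. This proves (7) with $5\varepsilon$ in place of $\varepsilon$, which suffices because $\varepsilon$ is arbitrary. □

**Proof of Corollary 3.** If $m>\sigma/\tau$, Theorem 3(i) bounds the error below by a constant. Otherwise $n\le N\sigma/\tau\le N^{1/(2r)}$ for large $N$, and (7) applies. The case $\tilde N=0$ always falls under this second alternative.

For $r<1/6$, choose $\varepsilon<1/2-3r$. Then $\mu^{3r-1/2+\varepsilon}\ge1$, and this quantity tends to infinity as $\mu\to0$. This proves (i).

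For $r>1/6$, the increasing function $\mu^{3r-1/2}$ and the decreasing function $\mu^{2r-1}/N$ cross at $\mu=N^{-2/(2r+1)}$, with common value $N^{-(6r-1)/(2r+1)}$. Since $\mu^\varepsilon\ge N^{-\varepsilon/(2r)}$, the lower bound in (ii) follows. The upper bound is the noiseless case of Theorem 1, with $s$ sufficiently small. □

## 4. Numerical Illustration

The table evaluates the formulas above; it is not a simulation. Errors are squared, and logarithmic factors are omitted.

| $(r,s)$ | Minimax order | $\sigma$ required in [13] | Least $\sigma$ (Corollary 1) | Best worst-case error with $\sigma=12\log N$ |
|---|---|---|---|---|
| $(3/8,\,1/2)$ | $N^{-3/5}$ | $N^{17/10}$ | $N^{1/10}$ | $N^{-5/9}$ |
| $(1/4,\,1/2)$ | $N^{-1/2}$ | $N^{9/4}$ | $N^{1/4}$ | $N^{-3/10}$ |
| $(1/6,\,2/3)$ | $N^{-1/3}$ | $N^{7/3}$ | $N^{1/3}$ | no polynomial rate |

## 5. Discussion

Outside the RKHS, a Huber threshold that dominates the noise can still be too small. In the worst case it must also dominate the overshoot $\lambda^{r-1/2}$ of the fit, and unlabeled data do not remove this requirement from algorithm (1). The effect disappears when $f^*\in\mathcal H_K$. There, Proposition 1 with $g=f^*$ gives $\|w\|_K\le\|f^*\|_K$. Under its hypothesis and $\sigma\ge4\|f^*\|_K$, no residual exceeds $\sigma$, and (1) coincides with least squares.

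The lower bounds concern algorithm (1) as stated, and do not apply to all robust estimators. For example, in Remark 2, clipping the output to $[0,1]$ turns $L^1$-consistency into $L^2$-consistency. Theorem 1 depends polynomially on $1/\delta$, whereas the bounds of [13] depend on it logarithmically. A logarithmic gap between Theorems 1 and 2 remains when $n\lambda<\log n$.
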